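# The Identifying Power of Copulas under Joint $c$-Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether knowing the copula of the potential outcomes helps to identify their marginal distributions when confounding is bounded. Under the marginal $c$-dependence assumption of Masten, Poirier, and Ren (2025), it does not. We show that under their joint $c$-dependence assumption it can deliver point identification. If outcomes are continuous and the copula in each treatment arm is Gaussian, with unknown nonzero correlation, then joint $c$-dependence implies exact unconfoundedness, however loose its bounds. The same holds for a topologically generic copula shared by the two arms. For a shared copula with a positive, continuous, totally positive density, the identified set has dimension zero, one, two, or infinity. All four cases occur, and a condition on odds ratios decides whether the dimension is finite. We also classify elliptical copulas by their tails, and show that an error of size $\varepsilon$ in the Gaussian copula permits confounding of exact order $1/\sqrt{\log(1/\varepsilon)}$.

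## 1 Introduction

Many sensitivity analyses replace unconfoundedness with a bound on how far the probability of treatment can move with the potential outcomes. Masten, Poirier, and Ren (2025), henceforth MPR, distinguish two versions of this bound. *Marginal $c$-dependence* conditions on one potential outcome at a time. *Joint $c$-dependence* conditions on both. MPR show that the two give the same sharp bounds on the average treatment effect (ATE) and on quantile treatment effects (QTEs).

Their two sharpness theorems differ in one respect. Under the marginal assumption, the bounds are attained with any copula of the potential outcomes in each treatment arm. Under the joint assumption, they are shown to be attained with some copula. This suggests a question: What does joint $c$-dependence identify when the copulas are known, or are known to lie in a given family? One might expect little to change, since the ATE and the QTEs are functions of the marginals alone. The question matters because researchers who study treatment effect heterogeneity often specify a copula, and may wish to relax unconfoundedness as well.

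The table summarizes our answer for continuous outcomes. It holds for all nondegenerate values of the sensitivity parameters.

| Copula in both arms | Identified set for the marginal cdfs |
|---|---|
| Gaussian, or elliptical with lighter than exponential tails ($\rho\neq0$) | A point |
| Topologically generic | A point |
| Logistic outcome plus normal effect (Example 1) | A curve |
| The copula of Example 2 | Two-dimensional |
| Student $t$, Clayton, Gumbel, independence | Infinite-dimensional |

We make two main contributions. First, we prove a dichotomy for totally positive copulas. Either the identified set is infinite-dimensional, or two numbers determine the entire model. Under a lower bound on the copula density, the second case reduces to point identification.

Second, we show that Gaussian copulas leave no room for bounded confounding, even though the marginals are unrestricted and the correlations are unknown. We also find the rate at which this conclusion fails when the copulas are only approximately Gaussian. The result is mainly a warning. A sensitivity analysis that imposes both assumptions will report perfect robustness for every distribution of the data.

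Section 2 sets up the model. Section 3 describes the identified set and finds the copulas for which the MPR bounds on the ATE remain sharp. Section 4 gives the general results, and section 5 treats elliptical copulas. Section 6 concludes. Proofs are in the appendix.

### Related Literature

The closest work is MPR, whose assumptions generalize those of Tan (2006) and Masten and Poirier (2018). Dorn and Guo (2023) proved sharpness of the ATE bounds in a latent variable version of Tan's model. Qi and Xiong (2026) show that the marginal and joint assumptions can give different ATE bounds when binary outcomes are observed in several environments. None of these results restricts the copula.

Franks, D'Amour, and Feller (2020) factor the model into two marginal selection functions and a copula for each arm. They show that, given the selection functions, marginal contrasts do not depend on the copulas. Our results show that these factors cannot be chosen separately once selection on both potential outcomes is bounded.

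Masten and Poirier (2020) and He and Li (2026) combine a sensitivity model with a restriction on the copula of the pooled population. That restriction does not force unconfoundedness, because treatment can still depend on the rank of one potential outcome. We restrict the copulas within arms, which are the copulas that appear in MPR. Equality of a copula across treatment groups has been used in panel models by Callaway, Li, and Oka (2018).

Our tail arguments are a form of identification at infinity (Chamberlain 1986). As in D'Haultfœuille and Maurel (2013), an outcome goes to infinity, and no instrument is needed. They assume that selection becomes independent of the covariates in the limit, whereas we assume that it stays bounded.

We also borrow several classical ideas. Odds ratios describe dependence without reference to the marginals (Holland and Wang 1987). Total positivity and the link between sign changes and moments are from Karlin (1968). Limiting the size of a group of homeomorphisms by counting fixed points goes back to theorems of Hölder and Solodov (see Navas 2011). Durante, Fernández-Sánchez, and Trutschnig (2015) study other generic properties of copulas. To our knowledge, the identification results below are new.

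### Notation

For a copula $C$, let $C[E]$ be the probability that it gives to a set $E\subseteq[0,1]^2$. Let $\mathcal H$ be the group of increasing homeomorphisms of $[0,1]$. For $S,T\in\mathcal H$, we write $Su$ for $S(u)$ and $S\times T$ for the map $(u,v)\mapsto(Su,Tv)$. Rectangles have sides parallel to the axes. Spaces of cdfs and copulas carry the sup norm, and dimension means topological dimension. See Nelsen (2006) for standard facts about copulas.

## 2 Setup and Target Parameters

Let $X\in\{0,1\}$ be the treatment, $(Y_1,Y_0)$ the potential outcomes, and $Y=XY_1+(1-X)Y_0$ the observed outcome. The data identify
$$p=\mathbb P(X=1)\qquad\text{and}\qquad G_x(y)=\mathbb P(Y\le y\mid X=x).$$
We work conditionally on a value of the covariates and suppress it. The copulas and the sensitivity parameters may vary with that value.

**Assumption 1.** $p\in(0,1)$, and $G_1$ and $G_0$ are continuous.

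We maintain Assumption 1 throughout. Fix constants $0<\underline c<p<\overline c<1$.

**Assumption 2** (Joint $c$-dependence). $\mathbb P(X=1\mid Y_1,Y_0)\in[\underline c,\overline c]$ almost surely.

Marginal $c$-dependence imposes these bounds only on $\mathbb P(X=1\mid Y_1)$ and $\mathbb P(X=1\mid Y_0)$. Assumption 2 holds whenever treatment is unconfounded given a latent variable $U$ and $\mathbb P(X=1\mid U)\in[\underline c,\overline c]$. For suitable bounds it is therefore implied by the models of Dorn and Guo (2023) and Rosenbaum (2002).

Let $P_x$ be the law of $(Y_1,Y_0)$ given $X=x$. By Bayes' rule, Assumption 2 is equivalent to the following inequalities between measures:
$$\underline\Lambda P_0\le P_1\le\overline\Lambda P_0,\qquad\text{where }\ \underline\Lambda=\frac{\underline c\,(1-p)}{(1-\underline c)\,p}<1<\overline\Lambda=\frac{\overline c\,(1-p)}{(1-\overline c)\,p}.\tag{1}$$
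It follows that both marginals of $P_x$ are continuous, so $P_x$ has a unique copula $C_x$.

Our target is the pair of marginal cdfs $(F_{Y_1},F_{Y_0})$. Together with the data, it determines the ATE, the QTEs, and their versions for the treated.

**Definition 1** (Identified Set). $\mathcal I(C_1,C_0)$ is the set of pairs $(F_{Y_1},F_{Y_0})$ generated by laws of $(Y_1,Y_0,X)$ that match $(p,G_1,G_0)$, satisfy Assumption 2, and have copulas $C_1$ and $C_0$. Write $\mathcal I(C)=\mathcal I(C,C)$.

## 3 Restricting the Copula

Selection moves each marginal distribution from one arm to the other. We record these two moves by maps $S,T\in\mathcal H$. Call $(S,T)$ *admissible* for $(C_1,C_0)$ if
$$\underline\Lambda\,C_0[R]\le C_1[(S\times T)R]\le\overline\Lambda\,C_0[R]\qquad\text{for every rectangle }R.\tag{2}$$

**Lemma 1.** The set of admissible pairs is compact. It is mapped homeomorphically onto $\mathcal I(C_1,C_0)$ by
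$$F_{Y_1}=pG_1+(1-p)\,S^{-1}\circ G_1,\qquad F_{Y_0}=(1-p)G_0+p\,T\circ G_0.\tag{3}$$

Rectangles of full height or full width in (2) require the slopes of $S$ and $T$ to lie in $[\underline\Lambda,\overline\Lambda]$. This is all that marginal $c$-dependence requires, and it does not involve the copulas. The identifying power of the copulas comes from the remaining rectangles.

We first ask when those rectangles leave the ATE bounds unchanged. For copulas $C',C''$ and $\tau\in(0,1)$, the *ordinal sum* $C'\oplus_\tau C''$ puts mass $\tau$ on $[0,\tau]^2$, distributed as a rescaled $C'$. It puts the rest on $[\tau,1]^2$, distributed as a rescaled $C''$. Let
$$\tau_0=\frac{1-\underline\Lambda}{\overline\Lambda-\underline\Lambda},\qquad\tau_1=\overline\Lambda\,\tau_0.$$

**Proposition 1.** Suppose $G_1$ and $G_0$ have finite means and $\mathcal I(C_1,C_0)$ is nonempty. The supremum of the ATE over $\mathcal I(C_1,C_0)$ equals the MPR upper bound if and only if there are copulas $C',C''$ such that
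$$C_x=C'\oplus_{\tau_x}C''\qquad\text{for }x=0,1.$$
The same holds for the infimum and the lower bound, with $1-\tau_x$ in place of $\tau_x$.

Thus known copulas with full support strictly tighten both ATE bounds. The rest of the paper studies how much of the identified set remains.

## 4 General Identification Results

We begin with a copula $C_1=C_0=C$ that is shared by the two arms. This restriction lets selection change the marginals, but not the dependence between ranks. It is implied by unconfoundedness, $(Y_1,Y_0)\perp\!\!\!\perp X$. It is not testable, since $(G_1,G_0)\in\mathcal I(C)$ for every $C$.

### 4.1 Rigid Copulas

**Definition 2** (Rigidity). Let $\Gamma(C)$ be the set of $(S,T)\in\mathcal H^2$ such that, for some finite $K>1$,
$$K^{-1}C[R]\le C[(S\times T)R]\le K\,C[R]\qquad\text{for every rectangle }R.\tag{4}$$
Say that $C$ is *rigid* if $\Gamma(C)$ contains only the identity.

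The set $\Gamma(C)$ is a group under composition. By Lemma 1, $C$ is rigid if and only if $\mathcal I(C)$ is a singleton for every choice of $(\underline c,\overline c)$. If the shared copula is rigid, Assumption 2 implies $P_1=P_0$. The researcher does not need to know which rigid copula it is.

**Theorem 1.** The rigid copulas form a dense $G_\delta$ subset of the space of all copulas.

Point identification is therefore typical in the sense of Baire category. This says nothing about any particular copula, so we next give conditions that can be checked.

### 4.2 Totally Positive Copulas

Suppose $C$ has a positive continuous density $f$ on $(0,1)^2$. For $u<u'$ and $v<v'$, define the odds ratio
$$\mathrm{OR}(u,u';v,v')=\frac{f(u,v)\,f(u',v')}{f(u,v')\,f(u',v)}.$$
Odds ratios can be computed from any joint density with copula $C$, since the marginal densities cancel. We call $C$ *totally positive* if it has such a density and all its odds ratios are at least one. The corresponding case of negative dependence is covered by changing the sign of $Y_0$.

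**Definition 3** (Bounded Strips). For $0<a<b<1$, the vertical strip over $[a,b]$ is *bounded* if
$$\sup_{v<v'}\mathrm{OR}(a,b;v,v')<\infty.$$
Bounded horizontal strips are defined by exchanging the coordinates.

A vertical strip is bounded when no value of $Y_0$ provides arbitrarily strong evidence on whether $Y_1$ has rank $a$ or rank $b$.

**Theorem 2.** Let $C$ be totally positive.

1. If $C$ has a bounded strip, vertical or horizontal, then $\mathcal I(C)$ contains a homeomorphic copy of $[0,1]^n$ for every $n$.
2. If $C$ has no bounded strip, then $\mathcal I(C)$ is homeomorphic to a compact subset of $\mathbb R^2$. If also $G_1$ has a finite second moment, then distinct elements of $\mathcal I(C)$ have distinct values of $(\mathbb E[Y_1],\operatorname{Var}(Y_1))$.
3. If $C$ has no bounded strip and, for some $\kappa,N>0$,
$$f(u,v)\ge\kappa\,[u(1-u)v(1-v)]^N\qquad\text{on }(0,1)^2,\tag{5}$$
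then $C$ is rigid.

Hence the dimension of the identified set is $0$, $1$, $2$, or $\infty$. Whether it is finite depends neither on the data nor on the sensitivity parameters. When it is finite, the mean and variance of $Y_1$ determine the whole law of $(Y_1,Y_0,X)$.

The idea of the proof is as follows. Moving a rank of $Y_1$ across an unbounded strip changes tail probabilities by an unbounded factor. To satisfy (4), $T$ must offset this change in one tail of $Y_0$. By total positivity, that offset forces $S$ to move all the lower ranks or all the higher ranks. As a result, any two candidates for $F_{Y_1}$ cross at most once. Under (5), the offset is too large for any map $T$ with bounded slopes.

The same argument tells us which individual values of the cdf are identified.

**Proposition 2.** Let $C$ be totally positive and satisfy (5). Suppose $G_1(y)\in(0,1)$. Then $F_{Y_1}(y)$ is constant on $\mathcal I(C)$ if and only if there is no bounded vertical strip over an interval $[a,b]$ with $a<G_1(y)<b$.

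All four dimensions occur. The Gaussian copula with $\rho\in(0,1)$ gives dimension zero. In normal scores its log odds ratio is $\rho(z_1'-z_1)(z_0'-z_0)/(1-\rho^2)$, and it satisfies (5) with $N=2/(1-\rho^2)$. The next three examples, which are verified in Appendix B, give the other cases.

**Example 1** (Dimension One). Let $Z_0$ be standard logistic, and let $Z_1$ be $Z_0$ plus an independent $N(0,\sigma^2)$ variable, with $\sigma>0$. Let $\Psi_1,\Psi_0$ be their cdfs and $C$ their copula. Then $\mathcal I(C)$ consists exactly of the pairs
$$F_{Y_1}=pG_1+(1-p)\Psi_1\big(\Psi_1^{-1}(G_1)-\alpha\big),\qquad F_{Y_0}=(1-p)G_0+p\,\Psi_0\big(\Psi_0^{-1}(G_0)+\alpha\big)$$
with $|\alpha|\le\min\{\log\overline\Lambda,-\log\underline\Lambda\}$. The two extreme values of $\alpha$ give sharp bounds on the ATE and on every QTE.

**Example 2** (Dimension Two). Let $C$ be the copula of the density on $\mathbb R^2$ proportional to
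$$\frac{\exp(\min\{z_1z_0,0\})}{(1+z_1^2)(1+z_0^2)}.$$
Then $C$ is totally positive and $\mathcal I(C)$ has dimension two.

**Example 3** (Infinite Dimension). Let $C(u,v)=\psi(\psi^{-1}(u)+\psi^{-1}(v))$, where $\psi$ is the Laplace transform of a positive random variable (Marshall and Olkin 1988). This covers independence and the positively dependent Clayton, Gumbel, Frank, and Joe copulas. Then $C$ is totally positive and all its strips are bounded.

Examples 1 and 2 also show that condition (5) cannot be dropped from Theorem 2.3.

### 4.3 Different Copulas in the Two Arms

Rigidity in one arm has consequences even if the other arm has a different copula. A copula is *radially symmetric* if its law is invariant under $(u,v)\mapsto(1-u,1-v)$. It is *exchangeable* if its law is invariant under $(u,v)\mapsto(v,u)$.

**Proposition 3.** Let Assumption 2 hold, and suppose that $C_1$ or $C_0$ is rigid.

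1. $\mathcal I(C_1,C_0)$ is a singleton.
2. If both copulas are radially symmetric, then the median of $Y_x$ equals the median of $G_x$ for $x=0,1$.
3. If both copulas are exchangeable, then $F_{Y_1}(Y_1)$ and $F_{Y_0}(Y_0)$ have the same distribution given $X$.

Parts 2 and 3 do not require either copula to be known. Part 2 point identifies the QTE at the median. The conclusion of part 3 is rank similarity, in the sense of Chernozhukov and Hansen (2005), conditional on treatment.

## 5 Gaussian and Elliptical Copulas

### 5.1 A Tail Criterion

Elliptical copulas need not be totally positive, so they require a separate argument. Let $h:[0,\infty)\to\mathbb R$ be continuously differentiable, with $\int_0^\infty re^{-h(r)}dr<\infty$. Suppose that $h'(r)$ has a limit $h'(\infty)\in[0,\infty]$. For $|\rho|<1$, let $C^h_\rho$ be the copula of the density proportional to $e^{-h(r_\rho(z))}$, where
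$$r_\rho(z)=\left(\frac{z_1^2-2\rho z_1z_0+z_0^2}{1-\rho^2}\right)^{1/2}.$$

**Theorem 3.**

1. Suppose $h'(\infty)=\infty$. Let Assumption 2 hold with $C_x=C^h_{\rho_x}$ for $x=0,1$, where $(\rho_1,\rho_0)\ne(0,0)$. Then $\rho_1=\rho_0$ and $(Y_1,Y_0)\perp\!\!\!\perp X$.
2. Suppose $h'(\infty)<\infty$. Then $\mathcal I(C^h_\rho)$ is infinite-dimensional for every $\rho$.

For $\rho\ne0$, the copula is thus rigid exactly when the tails are lighter than exponential. The Gaussian copula has $h(r)=r^2/2$ and falls under part 1. The Student $t$ copula falls under part 2, however many degrees of freedom it has.

Part 1 is easy to see if $P_1$ and $P_0$ are themselves normal, since distinct normal laws have an unbounded log likelihood ratio. The theorem says that no choice of continuous marginals avoids this. In contrast, Theorem 1 of MPR shows that Gaussian copulas leave their bounds unchanged under marginal $c$-dependence.

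### 5.2 Approximately Gaussian Copulas

Theorem 3 relies on extreme ranks, where a copula model is hardest to defend. We therefore ask how much confounding becomes possible when the model is slightly wrong.

Let $\overline\Lambda=\Lambda=1/\underline\Lambda$, as in Tan's parameterization, and let $C_\rho$ be the Gaussian copula. Define
$$d(\varepsilon)=\sup\ \big\|F_{Y_1\mid X}(\cdot\mid1)-F_{Y_1\mid X}(\cdot\mid0)\big\|_\infty.$$
The supremum is over all laws that match the data, satisfy Assumption 2, and have $\|C_x-C_\rho\|_\infty\le\varepsilon$ for $x=0,1$.

**Theorem 4.** Fix $\Lambda>1$ and $0<|\rho|<1$. As $\varepsilon\downarrow0$,
$$1-o(1)\ \le\ d(\varepsilon)\,\frac{2\sqrt{\pi\log(1/\varepsilon)}}{\log\Lambda}\ \le\ \frac{2-\rho^2}{|\rho|\sqrt{1-\rho^2}}+o(1).$$

By symmetry, the same quantity $d(\varepsilon)$ applies to $Y_0$. For outcomes in $[0,1]$, the ATE is therefore within $d(\varepsilon)$ of the observed difference in means. So the identified set shrinks to a point as $\varepsilon\downarrow0$, but very slowly. Halving the order of magnitude $1/\sqrt{\log(1/\varepsilon)}$ requires replacing $\varepsilon$ by $\varepsilon^4$.

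## 6 Conclusion

Marginal and joint $c$-dependence give the same ATE and QTE bounds when the copula is unrestricted. We have shown that they can differ greatly once it is restricted. The marginal assumption is unaffected, while the joint assumption can reduce to a two-parameter model, a one-parameter model, or unconfoundedness itself.

Three questions remain open. First, in the infinite-dimensional case we characterize the identified set but give no closed form for the ATE bounds. Second, the two constants in Theorem 4 do not match. Third, our results need continuous outcomes, and it would be useful to know how much survives for finely graded discrete ones.

## A Proofs for Section 3

We use two facts without further comment. Copulas give no mass to horizontal or vertical lines. An inequality between finite measures that holds on all rectangles holds on all Borel sets.

**Proof of Lemma 1.** Take a law as in Definition 1, and let $F_{j|x}$ be the cdf of $Y_j$ given $X=x$. By (1), each increment of $F_{j|1}$ lies between $\underline\Lambda$ and $\overline\Lambda$ times the corresponding increment of $F_{j|0}$. All four cdfs are continuous. Hence there are unique $S,T\in\mathcal H$ with
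$$F_{1|1}=S\circ F_{1|0},\qquad F_{0|1}=T\circ F_{0|0}.$$
Let $E$ be a rectangle in $\mathbb R^2$, possibly unbounded, and let $R=(F_{1|0}\times F_{0|0})E$. Sklar's theorem gives
$$P_0(E)=C_0[R],\qquad P_1(E)=C_1[(S\times T)R].\tag{6}$$
Up to its boundary, every rectangle $R$ arises in this way. So (1) implies (2). Equation (3) follows from $F_{1|1}=G_1$ and $F_{0|0}=G_0$.

Conversely, let $(S,T)$ be admissible. Give $P_1$ the copula $C_1$ and the marginals $(G_1,T\circ G_0)$. Give $P_0$ the copula $C_0$ and the marginals $(S^{-1}\circ G_1,G_0)$. Then (6) holds, so (2) implies (1). With $\mathbb P(X=1)=p$, this law matches the data and satisfies (3).

Admissible maps have slopes in $[\underline\Lambda,\overline\Lambda]$. Condition (2) is preserved under uniform limits, because copulas are continuous. So the admissible set is compact by the Arzelà–Ascoli theorem. The map (3) is continuous on this set. It is injective because the range of $G_x$ contains $(0,1)$. It is therefore a homeomorphism. ∎

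**Proof of Proposition 1.** The slope bounds imply that $|F_{Y_x}-G_x|$ is at most a fixed multiple of $\min\{G_x,1-G_x\}$, which is integrable. By dominated convergence, the ATE is continuous on the compact set $\mathcal I(C_1,C_0)$. Its supremum is therefore attained.

The largest element of $\mathcal H$ with slopes in $[\underline\Lambda,\overline\Lambda]$ is
$$\overline Su=\min\{\overline\Lambda u,\ 1-\underline\Lambda(1-u)\}.$$
It has one kink, at $\tau_0$, and $\overline S\tau_0=\tau_1$. Setting $S=T=\overline S$ in (3) gives the MPR lower bound on $F_{Y_1}$ and upper bound on $F_{Y_0}$, which define their upper bound on the ATE. Any other pair with $S,T\le\overline S$ gives a strictly smaller ATE. So we must determine when $(\overline S,\overline S)$ is admissible.

Suppose that it is, and let $\nu(E)=C_1[(\overline S\times\overline S)E]$. The nonnegative measure $\overline\Lambda C_0-\nu$ gives zero mass to $\{u\le\tau_0\}$ and to $\{v\le\tau_0\}$. Likewise, $\nu-\underline\Lambda C_0$ gives zero mass to $\{u>\tau_0\}$ and to $\{v>\tau_0\}$. On the two off-diagonal blocks we then have $\overline\Lambda C_0=\nu=\underline\Lambda C_0$, so both measures vanish there.

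On the lower diagonal block $\nu=\overline\Lambda C_0$, and on the upper one $\nu=\underline\Lambda C_0$. Since $\overline S\times\overline S$ is affine on each block, $C_0$ and $C_1$ are ordinal sums with the same components. Conversely, such ordinal sums satisfy these equalities, and hence (2). For the lower bound, change the signs of both outcomes. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 1

Let $\mathcal N_n$ be the set of copulas for which some pair $(S,T)$ satisfies (4) with $K=n$ and has $\|S-\mathrm{id}\|_\infty+\|T-\mathrm{id}\|_\infty\ge1/n$. Such maps have slopes in $[1/n,n]$, and copulas are 1-Lipschitz in each argument. So $\mathcal N_n$ is closed by the Arzelà–Ascoli theorem. The rigid copulas are the complement of $\bigcup_n\mathcal N_n$, and hence form a $G_\delta$ set.

For density, let $U$ be uniform. Let $V$ equal $U$ or $2U \bmod 1$ according to an independent fair coin. The law of $(U,V)$ is a copula $D$, whose support $\Sigma$ consists of three line segments. Absolutely continuous copulas are dense, by checkerboard approximation. It therefore suffices to show that $C=(1-\delta)C'+\delta D$ is rigid whenever $C'$ is absolutely continuous and $\delta\in(0,1)$.

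Let $(S,T)\in\Gamma(C)$. The map $S\times T$ is bi-Lipschitz, so it preserves Lebesgue null sets. On such sets, $C=\delta D$. If an open set $O$ meets $\Sigma$, then $C[O\cap\Sigma]>0$. By (4), $D[(S\times T)(O\cap\Sigma)]>0$, so $(S\times T)O$ meets $\Sigma$. Since $\Sigma$ is closed, $(S\times T)\Sigma\subseteq\Sigma$.

The vertical section of $\Sigma$ at $u$ is $\{u,2u\}$ for $u<1/2$, and $\{2u-1,u\}$ for $u>1/2$. Only the section at $1/2$ has three points, so $S(1/2)=1/2$. Matching the other sections in increasing order gives $T=S$ and
$$S\left(\frac u2\right)=\frac{Su}{2},\qquad S\left(\frac{1+u}2\right)=\frac{1+Su}{2}.$$
By induction, $S$ fixes every dyadic rational. Hence $S=T=\mathrm{id}$. ∎

### B.2 Proofs of Theorem 2 and Proposition 2

In this subsection $C$ is totally positive. Odds ratios multiply when a rectangle is cut in two, so they weakly increase as the rectangle grows.

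Call $[a,b]$ *top-unbounded* if $\mathrm{OR}(a,b;1/2,v)\to\infty$ as $v\uparrow1$. Call it *bottom-unbounded* if $\mathrm{OR}(a,b;v,1/2)\to\infty$ as $v\downarrow0$. The vertical strip over $[a,b]$ is unbounded if and only if at least one of these holds. For $u,v\in(0,1)$, define the corner probabilities
$$A_u(v)=C\big[(0,u]\times(v,1)\big],\qquad B_u(v)=C\big[(u,1)\times(0,v]\big].$$
Both are positive.

**Lemma 2.** Let $0<u<u'<1$.

1. $A_u(v)/A_{u'}(v)$ is nonincreasing in $v$.
2. If $u<a<b<u'$ and $[a,b]$ is top-unbounded, this ratio tends to zero as $v\uparrow1$.

**Proof.** Let $I<I'$ and $J<J'$ be intervals. Suppose that every odds ratio formed from points of these four intervals is at least $m$. Integrating gives
$$C[I\times J]\,C[I'\times J']\ge m\,C[I\times J']\,C[I'\times J].\tag{7}$$

For part 1, let $v<v'$. Take $I=(0,u]$, $I'=(u,u']$, $J=(v,v']$, $J'=(v',1)$, and $m=1$. Then (7) says that the share of $I$ in the mass of $(I\cup I')\times J'$ is at most its share in $(I\cup I')\times J$. It is therefore at most its share in $(I\cup I')\times(J\cup J')$, which is the claim.

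For part 2, let $v>1/2$. Take $I=(0,u]$, $I'=(b,u']$, $J=(0,1/2]$, $J'=(v,1)$, and $m=\mathrm{OR}(a,b;1/2,v)$. The left side of (7) is at most $A_{u'}(v)$. So the ratio is at most $1/(m\,C[I'\times J])$, which tends to zero. ∎

The next lemma shows what $T$ must do when $S$ moves a point across an unbounded strip.

**Lemma 3.** Let $(S,T)\in\Gamma(C)$, and suppose $Su<a<b<u$.

1. If $[a,b]$ is top-unbounded, then $A_{u'}(v)/A_{u'}(Tv)\to0$ as $v\uparrow1$, for every $u'\in(0,u]$.
2. If $[a,b]$ is bottom-unbounded, then $B_{u'}(Tv)/B_{u'}(v)\to0$ as $v\downarrow0$, for every $u'\in[Su,1)$.
3. If (5) holds, then the vertical strip over $[a,b]$ is bounded.

**Proof.** *Part 1.* By (4) and Lemma 2.2,
$$A_u(v)\le K\,A_{Su}(Tv)=o\big(A_u(Tv)\big).$$
This proves the claim for $u'=u$. Since $A_u$ is decreasing, it also shows that $Tv<v$ for $v$ near one. For such $v$ and for $u'<u$, Lemma 2.1 gives
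$$\frac{A_{u'}(v)}{A_{u'}(Tv)}\le\frac{A_u(v)}{A_u(Tv)}.$$

*Part 2.* Reflect the square by $(u,v)\mapsto(1-u,1-v)$. This preserves total positivity, exchanges top with bottom, and exchanges $A$ with $B$. Apply part 1 to the reflection of $(S^{-1},T^{-1})$ at the point $1-Su$. This gives $B_{u'}(v)/B_{u'}(T^{-1}v)\to0$ for $u'\ge Su$. Now replace $v$ by $Tv$.

*Part 3.* Suppose the strip is unbounded. Let $k(\eta)=A_u(1-\eta)$ if it is top-unbounded, and $k(\eta)=B_u(\eta)$ otherwise. The function $k$ is increasing, and $T$ has slopes in $[1/K,K]$. So part 1 or part 2 gives $k(\eta/K)/k(\eta)\to0$ as $\eta\downarrow0$. Hence $k(K^{-n})$ decays faster than every geometric sequence. But integrating (5) shows that $k(\eta)$ is at least a positive multiple of $\eta^{N+1}$ for small $\eta$. This is a contradiction. ∎

**Lemma 4.** Suppose $C$ has no bounded strip, and let $(S,T)\in\Gamma(C)$.

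1. The fixed points of $S$ in $(0,1)$ form an interval, which may be empty or a single point.
2. $S=\mathrm{id}$ if and only if $T=\mathrm{id}$.

**Proof.** Suppose $S$ fixes $u_0<u_1$ in $(0,1)$ and moves a point $u$ between them. After passing to the inverse pair if necessary, $u_0<Su<u<u_1$. Choose $a,b$ with $Su<a<b<u$. At a fixed point $u'$ of $S$, both ratios in Lemma 3 lie in $[1/K,K]$ by (4). If $[a,b]$ is top-unbounded, this contradicts Lemma 3.1 at $u'=u_0$. If it is bottom-unbounded, this contradicts Lemma 3.2 at $u'=u_1$. This proves part 1.

If $T=\mathrm{id}$, both ratios in Lemma 3 equal one, so neither $S$ nor $S^{-1}$ can move a point downward. Thus $S=\mathrm{id}$. The converse follows by exchanging the coordinates. ∎

**Proof of Theorem 2.** *Part 1.* By symmetry, suppose the vertical strip over $[a,b]$ is bounded. Let $(v_i)_{i\in\mathbb Z}$ increase from zero to one, and define
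$$m(u,u')=\sum_{i\in\mathbb Z}\log\mathrm{OR}(u,u';v_i,v_{i+1}),\qquad a\le u\le u'\le b.$$
Each term is continuous, nonnegative, and at most its value at $(a,b)$. Since $m(a,b)<\infty$, the series converges uniformly. So $m$ is continuous, and it vanishes when $u=u'$. For every $v$,
$$\left|\log\frac{f(u',v)}{f(u,v)}\right|\le\left|\log\frac{f(u',1/2)}{f(u,1/2)}\right|+m(u,u').\tag{8}$$

Choose nonzero smooth functions $b_1,\dots,b_n$ with disjoint supports in $(a,b)$. For $\theta\in[0,1]^n$ and small $\eta>0$, let $S_\theta=\mathrm{id}+\eta\sum_i\theta_ib_i$. The measure $E\mapsto C[(S_\theta\times\mathrm{id})E]$ has density
$$\frac{f(S_\theta u,v)\,S_\theta'(u)}{f(u,v)}$$
with respect to $C$. By (8), this tends to one as $\eta\downarrow0$, uniformly in $(u,v,\theta)$. So for small $\eta$, every pair $(S_\theta,\mathrm{id})$ is admissible. The map $\theta\mapsto S_\theta$ is continuous and injective, and Lemma 1 gives the result.

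*Part 2.* Let $(S,T)$ and $(\tilde S,\tilde T)$ be admissible, and put $\Delta=S^{-1}-\tilde S^{-1}$. The pair $(\tilde SS^{-1},\tilde TT^{-1})$ belongs to $\Gamma(C)$. The zeros of $\Delta$ in $(0,1)$ are the fixed points of $\tilde SS^{-1}$, so they form an interval by Lemma 4.1. Therefore either $\Delta$ does not change sign, or $(u-u_0)\Delta(u)$ does not change sign for some $u_0\in(0,1)$.

In both cases, $\int\Delta(u)\,du=\int u\Delta(u)\,du=0$ implies $\Delta=0$. Then $S=\tilde S$, and Lemma 4.2 gives $T=\tilde T$. Thus
$$(S,T)\mapsto\left(\int_0^1S^{-1}(u)\,du,\ \int_0^1u\,S^{-1}(u)\,du\right)$$
is a continuous injection of the compact admissible set into $\mathbb R^2$. With Lemma 1, this proves the first claim.

For the second claim, the two cdfs of $Y_1$ differ by $(1-p)\Delta(G_1(y))$. Their second moments are finite by (1). If they have the same mean and variance, then
$$\int\Delta(G_1(y))\,dy=\int y\,\Delta(G_1(y))\,dy=0.$$
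Either $\Delta(G_1(y))$ does not change sign, or $(y-y^*)\Delta(G_1(y))$ does not, where $G_1(y^*)=u_0$. Again $\Delta=0$, and the two pairs coincide.

*Part 3.* If $(S,T)\in\Gamma(C)$ and $S\ne\mathrm{id}$, then $S$ or $S^{-1}$ moves some point downward. Lemma 3.3 then produces a bounded strip. So $S=\mathrm{id}$, and $T=\mathrm{id}$ by Lemma 4.2. ∎

**Proof of Proposition 2.** Let $q=G_1(y)$. The identity pair is admissible. So by (3), $F_{Y_1}(y)$ is constant on $\mathcal I(C)$ if and only if every admissible $S$ fixes $q$. If a bounded strip has $a<q<b$, the construction in Theorem 2.1 with $b_1(q)\ne0$ moves $q$.

Conversely, suppose $(S,T)\in\Gamma(C)$ moves $q$. We may assume $Sq<q$. With $u=S^{-1}q$ we have $S^2u<q<u$. Choose $a,b$ with $S^2u<a<q<b<u$. Lemma 3.3, applied to $(S^2,T^2)$, shows that the strip over $[a,b]$ is bounded. ∎

### B.3 Verification of the Examples

When $C$ is the copula of a positive density on $\mathbb R^2$, we work on the scale of that density. The maps $S,T$ then correspond, through the marginal cdfs, to increasing homeomorphisms $s,t$ of $\mathbb R$. In Examples 1 and 2 the joint and marginal densities are positive and continuous, so the copula density is too.

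*Example 1.* The log odds ratio is $(z_1'-z_1)(z_0'-z_0)/\sigma^2$. So $C$ is totally positive, and every strip is unbounded at both ends. Let $\lambda$ be the logistic density. The shift $s(z)=t(z)=z+\alpha$ changes the joint density by the factor $\lambda(z_0+\alpha)/\lambda(z_0)$. This factor has infimum $e^{-|\alpha|}$ and supremum $e^{|\alpha|}$. Thus every shift lies in $\Gamma(C)$, and it is admissible exactly for the stated values of $\alpha$.

It remains to show that $\Gamma(C)$ contains nothing else. Compose a given element with a shift, so that $S$ has a fixed point in $(0,1)$. If $S\neq\mathrm{id}$, we may assume $Su<u$ for some $u$. Both parts 1 and 2 of Lemma 3 apply. They exclude fixed points from $(0,u]\cup[Su,1)=(0,1)$, a contradiction. So $S=\mathrm{id}$, and $T=\mathrm{id}$ by Lemma 4.2.

*Example 2.* The log odds ratio of a rectangle is the area of its intersection with $\{z_1z_0<0\}$. So $C$ is totally positive and has no bounded strip, and the dimension is at most two. For $\alpha,\beta>0$, let
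$$s(z)=\begin{cases}\alpha z&z<0\\ \beta z&z\ge0,\end{cases}\qquad t(z)=\begin{cases}z/\beta&z<0\\ z/\alpha&z\ge0.\end{cases}$$
This pair preserves $\min\{z_1z_0,0\}$. It therefore changes the density by the factor
$$s'(z_1)\,t'(z_0)\,\frac{(1+z_1^2)(1+z_0^2)}{(1+s(z_1)^2)(1+t(z_0)^2)}.$$
This tends to one uniformly as $(\alpha,\beta)\to(1,1)$. So the admissible set contains a homeomorphic copy of a square.

*Example 3.* The function $\psi''$ is positive, decreasing, and log-convex on $(0,\infty)$. Use the coordinates $i=\psi^{-1}(u)$ and $j=\psi^{-1}(v)$. Reversing both orders leaves odds ratios unchanged. For $i<i'$ and $j<j'$, the odds ratio is
$$\frac{\psi''(i+j)}{\psi''(i'+j)}\Big/\frac{\psi''(i+j')}{\psi''(i'+j')}.$$
By log-convexity, $\psi''(i+j)/\psi''(i'+j)$ is nonincreasing in $j$. By monotonicity it is at least one. So the odds ratio lies between $1$ and $\psi''(i)/\psi''(i')$. ∎

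### B.4 Proof of Proposition 3

Let $(S,T)$ and $(\tilde S,\tilde T)$ be admissible for $(C_1,C_0)$. Applying (2) to each pair shows that
$$(\tilde SS^{-1},\tilde TT^{-1})\in\Gamma(C_1),\qquad(S^{-1}\tilde S,T^{-1}\tilde T)\in\Gamma(C_0).$$
If either group is trivial, the two pairs coincide. The true law supplies one admissible pair, so part 1 follows.

Under radial symmetry, the pair of maps $u\mapsto1-S(1-u)$ and $v\mapsto1-T(1-v)$ is also admissible. By uniqueness, $S(1/2)=T(1/2)=1/2$. Then (3) shows that $F_{Y_x}(y)\ge1/2$ if and only if $G_x(y)\ge1/2$. This proves part 2.

Under exchangeability, $(T,S)$ is also admissible, so $S=T$. Hence $F_{Y_j}=(pS+(1-p)\,\mathrm{id})\circ F_{j|0}$ for both $j$. The variable $F_{j|0}(Y_j)$ is uniform given $X=0$ and has cdf $S$ given $X=1$. Neither law depends on $j$, which proves part 3. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

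Let $g_\rho$ be the normalized elliptical density. It is the density of $(V_1,\rho V_1+\sqrt{1-\rho^2}\,V_2)$, where $V$ has the rotation invariant density $g_0$. So both marginals have the same cdf $\Psi$ for every $\rho$. For $S,T\in\mathcal H$, put $s=\Psi^{-1}\circ S\circ\Psi$ and $t=\Psi^{-1}\circ T\circ\Psi$.

**Part 1.** Let $(S,T)$ be admissible, and let $\nu_x$ be the law with density $g_{\rho_x}$. For every nondegenerate rectangle $R\subseteq\mathbb R^2$,
$$\frac{\nu_1((s\times t)R)}{\nu_0(R)}\in[\underline\Lambda,\overline\Lambda].\tag{9}$$
Let $m(z)=\inf_{r\ge z}h'(r)$, which tends to infinity.

*Step 1: $s(z)-z\to0$ and $t(z)-z\to0$ as $z\to\infty$.* For $z>0$, polar coordinates show that $1-\Psi(z)$ is a constant multiple of
$$\int_z^\infty e^{-h(r)}\,r\arccos(z/r)\,dr.$$
Fix $\delta>0$. In the integral for $z+\delta$, substitute $r+\delta$ for $r$. For $r\ge z\ge\delta$, we have $r+\delta\le2r$ and $(z+\delta)/(r+\delta)\ge z/r$. Hence
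$$\frac{1-\Psi(z+\delta)}{1-\Psi(z)}\le2e^{-\delta m(z)}\to0.$$
By (9), the ratio $(1-\Psi(s(z)))/(1-\Psi(z))$ stays in $[\underline\Lambda,\overline\Lambda]$. So $|s(z)-z|<\delta$ for large $z$. The same argument applies to $t$.

*Step 2: A comparison.* Consider rectangles $R_n$ and $R_n'=(s\times t)R_n$ that move off to infinity, with areas converging to positive finite limits. We claim that the intervals $r_{\rho_0}(R_n)$ and $r_{\rho_1}(R_n')$ cannot stay a distance $\gamma>0$ apart.

If they did, every value of $h$ on the higher interval would exceed every value on the lower one by at least $\gamma\,m(\zeta_n)$. Here $\zeta_n\to\infty$ is the smallest point of the two intervals. The log of the ratio in (9) would then be unbounded, a contradiction.

*Step 3: $\rho_1=\rho_0$.* Take $R_n=[n,n+1]^2$. By step 1, the corners of $R_n'$ are within $o(1)$ of those of $R_n$. Since $r_\rho$ is a norm, it equals $n\sqrt{2/(1+\rho)}+O(1)$ on both rectangles. Step 2 then forces $\rho_1=\rho_0$. Call the common value $\rho$, which is nonzero, and let $\sigma=\sqrt{1-\rho^2}$.

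*Step 4: $s=t=\mathrm{id}$.* We have $r_\rho(z)^2=z_1^2+(z_0-\rho z_1)^2/\sigma^2$. So, uniformly for bounded $z_1$,
$$\sigma\,r_\rho(z)=z_0-\rho z_1+o(1)\qquad\text{as }z_0\to\infty.$$
Suppose $s(a)\ne a$, and take $R_n=[a,a+\delta]\times[n,n+\delta]$. By step 1, the ranges of $\sigma r_\rho-n$ on $R_n$ and $R_n'$ converge to the intervals
$$[0,\delta]-\rho\,[a,a+\delta]\qquad\text{and}\qquad[0,\delta]-\rho\,[s(a),s(a+\delta)].$$
Since $\rho\ne0$, these are disjoint for small $\delta$. This contradicts step 2. So $s=\mathrm{id}$, and by symmetry $t=\mathrm{id}$. The laws $P_1$ and $P_0$ now have the same copula and the same marginals, so they are equal.

**Part 2.** Here $h'$ is bounded, so $\log g_\rho$ is Lipschitz on $\mathbb R^2$. Take $t=\mathrm{id}$ and $s_\theta=\mathrm{id}+\eta\sum_i\theta_ib_i$, with smooth bumps as in the proof of Theorem 2.1. The density ratio $g_\rho(s_\theta(z_1),z_0)\,s_\theta'(z_1)/g_\rho(z_1,z_0)$ tends to one uniformly as $\eta\downarrow0$. So the admissible set contains a cube of every dimension. ∎

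### C.2 Proof of Theorem 4

Changing the sign of $Y_0$ preserves distances between copulas and sends $C_\rho$ to $C_{-\rho}$. So we may assume $\rho>0$. Let
$$\sigma=\sqrt{1-\rho^2},\qquad L=\log\Lambda,\qquad M=\sqrt{2\log(1/\varepsilon)},$$
so that $\sqrt{2\pi}\,M=2\sqrt{\pi\log(1/\varepsilon)}$. By the proof of Lemma 1, $d(\varepsilon)$ is the supremum of $\|S-\mathrm{id}\|_\infty$ over pairs that are admissible for some copulas within $\varepsilon$ of $C_\rho$. Let $(Z_1,Z_0)$ be standard bivariate normal with correlation $\rho$ and density $\phi_\rho$. Let $\Phi$ be the standard normal cdf.

**Upper bound.** Put $H(a,z)=\mathbb P(Z_1\le a,Z_0>z)$. Expanding the density around $(a,z)$ gives
$$\frac{H(a,z)}{\phi_\rho(a,z)}=\int_0^\infty\!\!\int_0^\infty\exp\left(-\frac{i(\rho z-a)+j(z-\rho a)}{\sigma^2}-\frac{i^2+2\rho ij+j^2}{2\sigma^2}\right)di\,dj.$$
Rescale $i$ and $j$ by $1/z$ and apply dominated convergence. As $z\to\infty$ with $a=o(z)$, this gives the bivariate Mills ratio approximation (Savage 1962)
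$$H(a,z)\sim\phi_\rho(a,z)\,\frac{\sigma^4}{\rho z^2}.$$
Fix $\theta\in(0,1)$ and set $z=\theta\sigma M$. For fixed $\alpha$ and $\beta$, it follows that, uniformly in $|a|\le\sqrt M$,
$$H(a,z)=\varepsilon^{\theta^2+o(1)},\qquad\frac{H(a+\alpha/z,\ z+\beta/z)}{H(a,z)}\to\exp\left(\frac{\rho\alpha-\beta}{\sigma^2}\right).\tag{10}$$

Let $(S,T)$ be admissible, and put $s=\Phi^{-1}\circ S\circ\Phi$ and $t=\Phi^{-1}\circ T\circ\Phi$. The estimates below are uniform over these pairs. A copula $C$ gives mass $u-C(u,v)$ to $(0,u]\times(v,1)$. For $C_1$ and $C_0$, this mass is within $\varepsilon$ of its Gaussian value. Also $\varepsilon=o(H(a,z))$ by (10). So (2) gives
$$e^{-L}-o(1)\le\frac{H(s(a),t(z))}{H(a,z)}\le e^{L}+o(1).\tag{11}$$

Fix $\beta>L$ and $\alpha>(\sigma^2L+\beta)/\rho$. The slope bounds on $T$ give $(1-\Phi(t(z)))/(1-\Phi(z))\in[e^{-L},e^L]$. On the other hand, $(1-\Phi(z\pm\beta/z))/(1-\Phi(z))\to e^{\mp\beta}$. So $|t(z)-z|\le\beta/z$ for small $\varepsilon$.

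If $s(a)\ge a+\alpha/z$, then $H(s(a),t(z))\ge H(a+\alpha/z,z+\beta/z)$. If $s(a)\le a-\alpha/z$, then $H(s(a),t(z))\le H(a-\alpha/z,z-\beta/z)$. Since $(\rho\alpha-\beta)/\sigma^2>L$, each case contradicts (10) and (11) for small $\varepsilon$. Therefore
$$|Su-u|\le\frac{\alpha}{\sqrt{2\pi}\,z}\qquad\text{for }u=\Phi(a),\ |a|\le\sqrt M.$$
For all other $u$, the slope bounds give
$$|Su-u|\le\Lambda\min\{u,1-u\}\le\Lambda e^{-M/2}=o(1/M).$$
Thus $\limsup_{\varepsilon\downarrow0}\sqrt{2\pi}\,M\,d(\varepsilon)\le\alpha/(\theta\sigma)$. Letting $\theta\uparrow1$, $\beta\downarrow L$, and $\alpha\downarrow(2-\rho^2)L/\rho$ gives the upper bound.

**Lower bound.** Fix $\ell\in(0,L)$ and put $\delta=\ell/M$. Let $[z]_M$ denote $z$ truncated to $[-M,M]$. Let $\nu_1$ be the law of $(Z_1,Z_0)$. Define $\nu_0$ and $\nu_*$ by
$$\frac{d\nu_0}{d\nu_1}=\frac{e^{\delta[z_1]_M}}{\mathbb E\,e^{\delta[Z_1]_M}},\qquad\frac{d\nu_*}{d\nu_1}=e^{\delta z_1-\delta^2/2}.$$
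The law $\nu_*$ is $\nu_1$ shifted by $(\delta,\rho\delta)$, so its copula is $C_\rho$. Moreover,
$$\mathbb E\left|e^{\delta Z_1}-e^{\delta[Z_1]_M}\right|\le\mathbb E\left[(e^{\delta Z_1}+e^\ell)\,\mathbf 1(|Z_1|>M)\right]=O\big(1-\Phi(M-\delta)\big)=O(\varepsilon/M).$$
Hence $\mathbb E\,e^{\delta[Z_1]_M}\to1$, and the total variation distance between $\nu_0$ and $\nu_*$ is $o(\varepsilon)$.

Copulas are 1-Lipschitz in each argument. So the copulas of two laws with continuous marginals differ by at most three times the total variation distance between the laws. For small $\varepsilon$, the copula $C_0$ of $\nu_0$ is therefore within $\varepsilon$ of $C_\rho$. In addition, $|\log(d\nu_0/d\nu_1)|\le\ell+o(1)\le L$.

Let $S$ and $T$ carry the two marginal cdfs of $\nu_0$ to those of $\nu_1$. By (6), this pair is admissible for $(C_\rho,C_0)$. Comparing the first marginals at $\delta/2$ gives
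$$\|S-\mathrm{id}\|_\infty\ge\Phi(\delta/2)-\Phi(-\delta/2)-o(\varepsilon)=(1+o(1))\,\frac{\ell}{\sqrt{2\pi}\,M}.$$
Letting $\ell\uparrow L$ completes the proof. ∎
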